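# Counting Fixed Points of PWL Neural Networks with Step Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Beise's upper bound on the number of (stable) fixed points of multi-layer neural networks with piecewise linear (PWL) activation. The factor contributed by a layer is the number of monomials of bounded degree in step functions, and one linear relation eliminates all monomials of higher degree. The proof is self-contained. It needs no deletion–restriction, no recursion formula and no reduction to general position.

## 1 Introduction

Building on work about linear regions [9, 13, 14], Beise [1, Theorem 4.4] bounded the number of components of the fixed point set of a **PWL** network by a product with one factor per layer. The difficulty lies in this factor, which counts the regions cut out by $n$ families of $k$ parallel hyperplanes. In [1] it is obtained from Zaslavsky's theorem, the deletion–restriction rule and five lemmas, the last of which takes for granted that generic arrangements have the most regions. The same count appears in [4, 10, 16]. The most elementary proofs known to us [11, 12] pass to the arrangement induced on a hyperplane, derive a recursion in $n$ and the dimension, and solve it by induction. We replace these steps by one dimension count, Lemma 3.2, which produces the closed formula directly and treats degenerate and generic networks alike.

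The technique is classical. Varchenko and Gelfand [17] studied polynomials in the step functions of an arrangement, including the relations that come from empty intersections of half-spaces. Smolensky [15] and Gurvits [5] proved Sauer-type inequalities by counting monomials. Our contribution is to apply this to half-open boxes and thereby obtain a short, complete proof of the fixed point theorem.

## 2 Preliminaries

Our notation follows [1]. We write $\boldsymbol y^{(i)}$ for the $i$-th component of a vector, $\overline M$ for the closure of a set, and $\mathcal C(M)$ for its set of connected components. The bracket $[\,\cdot\,]$ equals $1$ if the statement inside is true and $0$ otherwise.

For $f:\mathbb R^d\to\mathbb R^d$, let $\mathrm{Fix}(f)$ be the set of **fixed points**. A fixed point is **stable** if $f$ is differentiable near it and the Jacobian at the point has spectral norm below $1$. The stable fixed points form the set $\mathrm{StblFix}(f)$.

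A set of $k\ge1$ **breakpoints** $t_1<\dots<t_k$ partitions $\mathbb R$ into the half-open **pieces**
$$(-\infty,t_1),\quad [t_1,t_2),\quad\dots,\quad[t_k,\infty).$$
A **PWL activation** with these breakpoints is a continuous function $\phi:\mathbb R\to\mathbb R$ that is affine on every piece. Let $\boldsymbol\Phi$ apply $\phi$ to each component. The networks under study are
$$f=\boldsymbol h_L\circ\dots\circ\boldsymbol h_1,\qquad \boldsymbol h_\nu(\boldsymbol x)=\boldsymbol\Phi(\boldsymbol W_\nu\boldsymbol x+\boldsymbol u_\nu),\tag{1}$$
with arbitrary $\boldsymbol W_\nu\in\mathbb R^{n_\nu\times n_{\nu-1}}$ and $\boldsymbol u_\nu\in\mathbb R^{n_\nu}$, where $n_0=n_L=d$.

## 3 Arrangements of Parallel Hyperplanes and Step Functions

Fix sets $T_1,\dots,T_n\subset\mathbb R$ of $k$ breakpoints each.

**Definition 3.1.** A **box** in $\mathbb R^n$ is a product $I_1\times\dots\times I_n$, where $I_i$ is one of the pieces determined by $T_i$. A **monomial** of **degree** $|S|$ is a product of step functions
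$$m(\boldsymbol y)=\prod_{i\in S}\,[\boldsymbol y^{(i)}\ge s_i],\qquad S\subset\{1,\dots,n\},\quad s_i\in T_i.\tag{2}$$

The empty product is $1$. For $d\ge0$, the number of monomials of degree at most $d$ is
$$\boldsymbol r_d(n,k):=\sum_{j=0}^d\binom nj k^j.\tag{3}$$

**Lemma 3.2.** *An affine subspace $E\subset\mathbb R^n$ of dimension at most $d$ meets at most $\boldsymbol r_d(n,k)$ boxes.*

The proof, in Section 7, shows that on $E$ every monomial of degree above $d$ is a combination of monomials of lower degree. For example, on the line $\boldsymbol y^{(1)}=\boldsymbol y^{(2)}$ and for $s\le t$, we have $[\boldsymbol y^{(1)}\ge s]\,[\boldsymbol y^{(2)}\ge t]=[\boldsymbol y^{(2)}\ge t]$. The only geometric input is that a hyperplane misses an orthant, as in Dudley's bound on VC dimension [3]. The lemma could also be deduced from the generalized Sauer lemma of Haussler and Long [7], which we do not use.

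In [1], the symbol $\boldsymbol r_d(n,k)$ denotes the number of regions of a generic arrangement. The next statement shows that this is the number in (3), and is needed only for that purpose.

**Definition 3.3.** Consider $n$ families in $\mathbb R^d$, each consisting of $k$ distinct parallel hyperplanes. They are in **general position modulo parallel hyperplanes (gp/ph)** if any $j$ hyperplanes from distinct families meet in dimension $d-j$ when $j\le d$, and have no common point when $j>d$. The **regions** are the components of the complement of all the hyperplanes.

**Proposition 3.4.** *An arrangement in gp/ph has exactly $\boldsymbol r_d(n,k)$ regions.*

See Section 7 for the proof.

## 4 Linear Regions and Fixed Points of Multi-Layer Networks

As in [9, 13, 14], we subdivide the input space one layer at a time. The input to the activation in layer $\nu$ is
$$\boldsymbol z_\nu(\boldsymbol x):=\boldsymbol W_\nu\,(\boldsymbol h_{\nu-1}\circ\dots\circ\boldsymbol h_1)(\boldsymbol x)+\boldsymbol u_\nu .$$
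Boxes are formed with the breakpoints of $\phi$ in every coordinate.

**Definition 4.1.** A **cell of depth $\nu$** is a non-empty set of the form
$$\{\boldsymbol x\in\mathbb R^d:\boldsymbol z_1(\boldsymbol x)\in B_1,\dots,\boldsymbol z_\nu(\boldsymbol x)\in B_\nu\},$$
where $B_1,\dots,B_\nu$ are boxes. The **linear regions** of $f$ are the cells of depth $L$ with non-empty interior. They form the set $\mathcal A(f)$.

**Theorem 4.2** (cf. [1, Theorem 4.4]). *Let $f$ be a network as in (1) whose activation has $k$ breakpoints, and put $d_\nu:=\min_{j\le\nu}\mathrm{Rank}(\boldsymbol W_j)$. Then*
$$|\mathrm{StblFix}(f)|\le|\mathcal C(\mathrm{Fix}(f))|\le|\mathcal A(f)|\le\prod_{\nu=1}^L\boldsymbol r_{d_\nu}(n_\nu,k).$$
*The product even bounds the number of all cells of depth $L$, including those of lower dimension.*

See Section 7 for the proof.

One convention needs comment. In [1], linear regions are defined with open pieces. Call the set of these regions $\mathcal A_0(f)$. Each is a non-empty open subset of the cell with the corresponding half-open pieces, so $|\mathcal A_0(f)|\le|\mathcal A(f)|$. Thus the product bounds of [1], both for regions and for fixed points, follow for every network.

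Suppose that the union of $\mathcal A_0(f)$ is dense, as [1] presupposes in treating these regions as a partition of the input space. Then every member of $\mathcal A(f)$ meets, and hence contains, a member of $\mathcal A_0(f)$. The two counts agree, and Theorem 4.2 is exactly the chain of inequalities in [1].

Without density, the inequality $|\mathcal C(\mathrm{Fix}(f))|\le|\mathcal A_0(f)|$ can fail. The network $f(x)=\mathrm{ReLU}(2\,\mathrm{ReLU}(x-1))$ has $\mathrm{Fix}(f)=\{0,2\}$, but $\mathcal A_0(f)=\{(1,\infty)\}$, because the second neuron sits at its breakpoint for all $x\le1$. With half-open pieces, the whole chain holds without exception.

## 5 Regions of Convex Partitions

Counting monomials also works when there are no parallel hyperplanes. The following result is not needed for Theorem 4.2.

**Proposition 5.1.** *Let each of $\Pi_1,\dots,\Pi_n$ be a family of at most $k+1$ pairwise disjoint convex subsets of $\mathbb R^d$. Then at most $\boldsymbol r_d(n,k)$ of the intersections $P_1\cap\dots\cap P_n$ with $P_i\in\Pi_i$ are non-empty.*

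For instance, a maxout unit of rank $k+1$ partitions its input space into at most $k+1$ convex sets, according to the first index that attains the maximum. The resulting bound for maxout layers is due to Montúfar, Ren and Zhang [10], whose proof uses the upper bound theorem for Minkowski sums. The bound for convex partitions is due to Goujon, Etemadi and Unser [4], whose proof uses the optimal colorful fractional Helly theorem [2]. The proof in Section 7 needs only the ordinary Helly theorem. It combines the lexicographic minimum argument (see [18] and [8, Section 8.1]) with a triangular evaluation matrix, as used for example in [6].

## 6 Conclusion

Each factor in Beise's bound counts monomials in step functions, and the bound holds because an independent set is no larger than a spanning set. The argument covers all weights and biases at once. The saw-tooth construction and the hard tanh estimate in [1] are separate results and have not been revisited here.

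## 7 Auxiliary Results and Proofs

**Proof** (Lemma 3.2). Let $m$ be a monomial as in (2) with $|S|>d$. Since $\dim E<|S|$, there are numbers $\lambda_i$, not all zero, such that $\sum_{i\in S}\lambda_i\boldsymbol y^{(i)}$ is constant on $E$. For $i\in S$ put
$$g_i(\boldsymbol y):=\begin{cases}[\boldsymbol y^{(i)}\ge s_i]&\text{if }\lambda_i\ge0,\\ 1-[\boldsymbol y^{(i)}\ge s_i]&\text{if }\lambda_i<0.\end{cases}$$
If all $g_i$ equal $1$ at $\boldsymbol y$ and all equal $0$ at $\boldsymbol v$, then $\lambda_i\boldsymbol y^{(i)}>\lambda_i\boldsymbol v^{(i)}$ whenever $\lambda_i\neq0$, so $\boldsymbol y$ and $\boldsymbol v$ cannot both lie in $E$. Hence one of the products
$$\prod_{i\in S}g_i,\qquad\prod_{i\in S}(1-g_i)$$
vanishes identically on $E$. Multiplying it out expresses $m$ on $E$ through monomials of lower degree. Thus, on $E$, all monomials lie in the span of the $\boldsymbol r_d(n,k)$ monomials of degree at most $d$.

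The indicator of a piece has the form $1-[y\ge t]$, $[y\ge t]-[y\ge t']$ or $[y\ge t]$. So the indicator of a box is a combination of monomials, and its restriction to $E$ lies in that span. For the boxes that meet $E$, these restrictions have disjoint non-empty supports and are therefore linearly independent. ∎

**Proof** (Theorem 4.2). *Third inequality.* We show, layer by layer, that each cell of depth $\nu$ is convex and that $\boldsymbol h_\nu\circ\dots\circ\boldsymbol h_1$ agrees on it with an affine map with matrix $\boldsymbol D_\nu\boldsymbol W_\nu\cdots\boldsymbol D_1\boldsymbol W_1$, where the $\boldsymbol D_j$ are diagonal. At depth $0$, the only cell is $\mathbb R^d$ and the map is the identity.

Let $C$ be a cell of depth $\nu-1$. On $C$, the map $\boldsymbol z_\nu$ is affine with matrix $\boldsymbol W_\nu\boldsymbol D_{\nu-1}\boldsymbol W_{\nu-1}\cdots\boldsymbol D_1\boldsymbol W_1$, whose rank is at most $d_\nu$. The cells of depth $\nu$ inside $C$ are the sets $C\cap\boldsymbol z_\nu^{-1}(B)$, where $B$ is a box that meets $\boldsymbol z_\nu(C)$. They are convex, and $\boldsymbol\Phi$ is affine on $B$ with a diagonal matrix, which proves the claim.

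Since $\boldsymbol z_\nu(C)$ lies in an affine subspace of dimension at most $d_\nu$, Lemma 3.2 shows that $C$ splits into at most $\boldsymbol r_{d_\nu}(n_\nu,k)$ cells. Multiplying over $\nu$ bounds the number of cells of depth $L$.

*Second inequality.* The finitely many cells of depth $L$ cover $\mathbb R^d$. Those with empty interior lie in hyperplanes, being convex. Hence the closures $\overline C$ with $C\in\mathcal A(f)$ already cover $\mathbb R^d$. By continuity, $f$ is affine on each $\overline C$, so $\overline C\cap\mathrm{Fix}(f)$ is convex, as in [1]. Thus $\mathrm{Fix}(f)$ is a union of $|\mathcal A(f)|$ convex sets and has at most that many components.

*First inequality.* If $\boldsymbol x^*$ is stable, then $\|f(\boldsymbol x)-\boldsymbol x^*\|<\|\boldsymbol x-\boldsymbol x^*\|$ for all $\boldsymbol x\ne\boldsymbol x^*$ near $\boldsymbol x^*$. So $\boldsymbol x^*$ is isolated in $\mathrm{Fix}(f)$ and forms a component by itself. ∎

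**Proof** (Proposition 3.4). Write the hyperplanes of the $i$-th family as $\boldsymbol\omega_i^T\boldsymbol x=t$ with $t\in T_i$, and substitute $\boldsymbol y^{(i)}=\boldsymbol\omega_i^T\boldsymbol x$. The regions are the non-empty preimages of the interiors of boxes, so there are at most $\boldsymbol r_d(n,k)$ by Lemma 3.2. Monomials are constant on regions. For equality, it suffices to show that no non-trivial combination of monomials of degree at most $d$ vanishes on all regions.

Let $m$ be a monomial of highest degree $j$ that occurs in such a combination. By gp/ph, its $j$ hyperplanes have independent normals, and their intersection is non-empty and contained in no other hyperplane of the arrangement. Choose a point of this intersection that lies on no other hyperplane. Near that point, the $j$ factors of $m$ take all $2^j$ combinations of values on regions, while all other step functions are constant. There the combination is a multilinear polynomial in these $j$ factors. Its top coefficient is the coefficient of $m$, by maximality of $j$. A non-zero multilinear polynomial cannot vanish on all of $\{0,1\}^j$. ∎

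For the last proof we recall Helly's theorem [8, Section 1.3]: if finitely many convex subsets of $\mathbb R^d$ have no common point, then some subfamily of at most $d+1$ of them has no common point.

**Proof** (Proposition 5.1). Pick a point in each of the $N$ non-empty intersections, and replace every member of every $\Pi_i$ by the convex hull of the picked points it contains. The same $N$ intersections are non-empty. They are pairwise disjoint and now compact. Let $\boldsymbol p_1\prec\dots\prec\boldsymbol p_N$ be their least points in the lexicographic order.

Let $\boldsymbol p_a$ be the least point of $P_1\cap\dots\cap P_n$. The convex set $Q=\{\boldsymbol x:\boldsymbol x\prec\boldsymbol p_a\}$ misses this intersection. Since the $P_i$ have a common point, Helly's theorem shows that $Q$ already misses the intersection of at most $d$ of them. Let $G_a$ be the product of the indicators of these at most $d$ sets. Then $G_a(\boldsymbol p_a)=1$ and $G_a(\boldsymbol p_b)=0$ for $b<a$. Hence $G_1,\dots,G_N$ are linearly independent on $\{\boldsymbol p_1,\dots,\boldsymbol p_N\}$.

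On this set, the indicators of the members of each $\Pi_i$ sum to $1$, so one of them can be eliminated, leaving at most $k$ per family. Every $G_a$ is then a combination of products of at most $d$ remaining indicators from distinct families. There are at most $\boldsymbol r_d(n,k)$ such products, so $N\le\boldsymbol r_d(n,k)$. ∎
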